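# Variational principles for cyclic systems of generalized mixed equilibria with a common convex term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Jeong's system of generalized mixed equilibria in a real Hilbert space, and its analogue with $m$ inequalities, when all the inequalities contain the same convex function $\phi$. We ask when a single functional of the unknowns and their $\phi$-values has exactly the solutions as minimizers, for every $\phi$. No regularity is required of the functional. We assume that the bifunctions have continuous gradients on the diagonal, that the mappings are $\beta$-inverse strongly monotone with steps in $(0,2\beta)$, and that no forward step is constant on an open set. Under these assumptions we obtain a necessary and sufficient condition. Where the $m$ underlying operators disagree, the system must have period two and be a weighted potential system with affine coupling. In addition, the corresponding weighted mean of the operators must be a gradient. The functional is then explicit, and its weights may have to change from one region to another. For systems of variational inequalities in dimension at least two, a period-two condition is necessary even if only the common constraint set varies.

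**MSC:** 47H05; 47H09; 47J20; 49J40

**Keywords:** generalized mixed equilibria; inverse strongly monotone mapping; variational principle; limit cycle; incremental proximal gradient method

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$. The indicator function of a set $C$ is denoted by $\iota_C$. A mapping $B:H\to H$ is $\beta$-inverse strongly monotone if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in H.$$
By a *gradient* we mean the gradient of a real function of class $C^1$.

Let $m\ge2$, and read all indices modulo $m$. Fix bifunctions $G_i:H\times H\to\mathbb R$, mappings $B_i:H\to H$ and numbers $\mu_i>0$. For $\phi\in\Gamma_0(H)$, consider the problem of finding $(x_1,\dots,x_m)\in(\operatorname{dom}\phi)^m$ such that, for every $i$,
$$G_i(x_i,x)+\phi(x)-\phi(x_i)+\langle B_ix_{i-1},x-x_i\rangle+\frac1{\mu_i}\langle x_i-x_{i-1},x-x_i\rangle\ge0,\quad\forall x\in H.\tag{1.1}$$
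We write $\mathcal S(\phi)$ for its solution set. A closed convex constraint $C$ is imposed by adding $\iota_C$ to $\phi$.

For $m=2$, this is the system of Jeong [1, problem (1.5)] with its two convex functions equal. Fixed smooth convex terms that differ between the inequalities can be placed in the $G_i$. Taking also $\phi=\iota_C$ gives the system of Ceng and Yao [2]. If moreover $G_1=G_2=0$, we obtain the system of Ceng, Wang and Yao [3], and for $B_1=B_2$ that of Verma [4].

For $G_i=0$ and $B_i=\nabla f_i$, problem (1.1) reads
$$x_i=\operatorname{prox}_{\mu_i\phi}\bigl(x_{i-1}-\mu_i\nabla f_i(x_{i-1})\bigr),\quad i=1,\dots,m.\tag{1.2}$$
Its solutions are the limit cycles of the incremental proximal gradient method with losses $f_i$, regularizer $\phi$ and constant steps. See [5] for incremental methods.

In [1–4] the system is treated as a fixed point problem. Sometimes it is also a minimization problem. If $m=2$, $B_i=0$ and $G_i(x,y)=g_i(y)-g_i(x)$ with $g_i$ convex and continuous, the solutions are the minimizers of
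$$\mu_1(g_1+\phi)(x_1)+\mu_2(g_2+\phi)(x_2)+\tfrac12\|x_1-x_2\|^2.\tag{1.3}$$
See Acker and Prestel [6] and Bauschke, Combettes and Reich [7], and see [8] for more general quadratic couplings. In the opposite direction, Baillon, Combettes and Cominetti proved the following.

**Theorem 1.1** ([9, Theorem 2.3]) *Let $\dim H\ge2$ and $m\ge3$. No function $\Phi:H^m\to\mathbb R$ has the property that, for all nonempty closed convex sets $C_1,\dots,C_m$, its minimizers on $C_1\times\dots\times C_m$ are exactly the cycles of the periodic projections onto these sets.*

The proof varies the sets independently, and holds all points but one in place by choosing singletons. This cannot be done in (1.1), where the constraint and the convex term are shared. We are thus led to the following notion.

**Definition 1.1** A *variational principle* for (1.1) is a function $\Psi:(H\times\mathbb R)^m\to(-\infty,+\infty]$ such that, for every $\phi\in\Gamma_0(H)$, the set $\mathcal S(\phi)$ is the set of minimizers of
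$$(x_1,\dots,x_m)\mapsto\Psi\bigl((x_1,\phi(x_1)),\dots,(x_m,\phi(x_m))\bigr)$$
over $(\operatorname{dom}\phi)^m$.

The function $\Psi$ may depend in any way on $G_i$, $B_i$ and $\mu_i$. It need not be convex, continuous, or additive in the values of $\phi$.

In this paper we determine all data satisfying assumptions (A1)–(A3) below for which a variational principle exists (Theorem 3.1). For example, let $\dim H\ge2$, let the $f_i$ be convex with $1/\beta$-Lipschitz gradients, and let all steps equal $\mu<\beta$. Then the cycles (1.2) have a variational principle in only two cases. Up to additive constants, either all the losses coincide, or two quadratic losses alternate and the operators $I-\mu\nabla^2f_i$ are proportional. We also prove a counterpart of Theorem 1.1 for a single constraint set (Theorem 3.2).

Several ideas come from earlier work. Lemma 2.6 and its use in a cycle of four comparisons are taken from [9]. Improvement cycles are the standard obstruction to potentials in games [10, 11], and Ewerhart [12] obtained necessary conditions of this kind for smooth games. Condition (C2) below describes, locally, a weighted potential game in the sense of [10]. Deducing integrability from the absence of improving closed paths goes back to Ville (see [13]), and interpolating subgradients by a maximum of affine functions is Rockafellar's device [14]. The additional work here lies in separating points that share one convex function, and in joining the resulting local potentials across the set where the operators agree.

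## 2 Preliminaries

The following assumptions remain in force for the rest of the paper.

- **(A1)** $G_i(x,x)=0$ and $G_i(x,y)+G_i(y,x)\le0$ for all $x,y$. The function $G_i(x,\cdot)$ is convex and Gâteaux differentiable at $x$, with gradient $A_ix$, and $A_i:H\to H$ is continuous.
- **(A2)** For some $\beta>0$, every $B_i$ is $\beta$-inverse strongly monotone and $0<\mu_i<2\beta$.
- **(A3)** No mapping $I-\mu_iB_i$ is constant on a nonempty open set.

Since $B_i$ is $1/\beta$-Lipschitz, (A3) is automatic when all $\mu_i<\beta$. Since $\langle A_ix,y-x\rangle\le G_i(x,y)$, each $A_i$ is monotone. Put
$$E_i=\mu_i^{-1}I-B_i,\qquad M_i=\mu_i^{-1}I+A_i,\qquad F_i=A_i+B_i,\qquad \xi_i(x,y)=E_iy-M_ix.$$
Then $\xi_i(x,x)=-F_ix$. Taking directional derivatives at $x_i$ shows that (1.1) is equivalent to
$$\xi_i(x_i,x_{i-1})\in\partial\phi(x_i),\quad i=1,\dots,m.\tag{2.1}$$
The *disagreement set* is the open set
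$$N=\{x\in H: F_1x,\dots,F_mx\text{ are not all equal}\}.$$

The first lemma is standard. The facts on monotone and averaged operators used in it can be found in [15].

**Lemma 2.1** *The set $\mathcal S(\phi)$ is convex, and it is nonempty if $\operatorname{dom}\phi$ is bounded. Any two solutions differ by a vector of the form $(h,\dots,h)$.*

*Proof* The operator $A_i+\partial\phi$ is maximal monotone, so
$$S_i=(I+\mu_i(A_i+\partial\phi))^{-1}(I-\mu_iB_i)$$
is averaged. The solutions are the fixed points of the nonexpansive mapping $(x_i)\mapsto(S_ix_{i-1})$ of $H^m$ into $(\operatorname{dom}\phi)^m$. This gives the first two assertions.

For two solutions, the inequalities $\|x_i-x_i'\|\le\|x_{i-1}-x_{i-1}'\|$ hold cyclically, so they are equalities. Averagedness then gives $x_i-x_i'=x_{i-1}-x_{i-1}'$. $\square$

**Lemma 2.2** *Let*
$$\mathcal A=\{(x,y):\langle\xi_2(y,x)-\xi_1(x,y),y-x\rangle\ge0\}.$$
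*If $(x,y)\in\mathcal A$ and $x\ne y$, then the segment $[x,y]$ lies in $N$.*

*Proof* Let $d=y-x$ and $z=x+\lambda d$ with $0\le\lambda\le1$. Since $A_1,A_2$ are monotone and $B_1,B_2$ are $1/\beta$-Lipschitz,
$$\begin{aligned}(\mu_1^{-1}+\mu_2^{-1})\|d\|^2&\le\langle B_1y+A_1x-B_2x-A_2y,d\rangle\\&\le\langle F_1z-F_2z,d\rangle+\frac{1-\lambda}\beta\|d\|^2+\frac\lambda\beta\|d\|^2.\end{aligned}$$
As $\mu_1^{-1}+\mu_2^{-1}>\beta^{-1}$, we obtain $F_1z\ne F_2z$. $\square$

A *configuration* is a point $P=((x_i,s_i))_{i=1}^m$ of $(H\times\mathbb R)^m$. We call the $s_i$ its *heights*, and the number of distinct $x_i$ its *order*. Set
$$\xi_i[P]=\xi_i(x_i,x_{i-1}),\qquad \ell_i(w)=s_i+\langle\xi_i[P],w-x_i\rangle.$$
We call $P$ *strict* if, for all $i,j$, either $(x_i,s_i)=(x_j,s_j)$ or $\ell_i(x_j)<s_j$. In a strict configuration, $x_i=x_j$ implies $s_i=s_j$. Constant configurations are strict. Let $k$ be the largest order of a strict configuration.

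The next lemma separates coinciding points. Its construction is modelled on the Moreau envelope.

**Lemma 2.3**

(i) *Let $P$ be strict, with $x_i=x_j$ and $\xi_i[P]\ne\xi_j[P]$ for some $i,j$. Then $P$ is a limit of strict configurations of larger order. In particular, $k\ge2$ if $N\neq\emptyset$.*

(ii) *The number $k$ divides $m$. In every strict configuration $P$ of order $k$, we have $x_i=x_j$ exactly when $i\equiv j\pmod k$, and $\xi_{i+k}[P]=\xi_i[P]$ for all $i$.*

*Proof* (i) For small $r>0$, the contraction principle gives a solution of
$$x_i^r=(I+rM_i)^{-1}(x_i+rE_ix_{i-1}^r),\quad i=1,\dots,m.$$
Comparison with $x_i=(I+rM_i)^{-1}(x_i+rM_ix_i)$ shows that $x_i^r-x_i=O(r)$. Put $\xi_i^r=\xi_i(x_i^r,x_{i-1}^r)$ and $s_i^r=s_i+\frac r2\|\xi_i^r\|^2$. Then $x_i^r=x_i+r\xi_i^r$.

The strict inequalities between distinct points of $P$ persist for small $r$. If $x_i=x_j$, then
$$x_j^r-x_i^r=r(\xi_j^r-\xi_i^r),\qquad s_j^r-s_i^r-\langle\xi_i^r,x_j^r-x_i^r\rangle=\tfrac r2\|\xi_j^r-\xi_i^r\|^2.$$
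Hence the new configuration is strict, and it separates the given pair.

(ii) Let $P$ be strict of order $k$, and write $i\sim j$ if $x_i=x_j$. Small independent displacements of its $k$ distinct points preserve strictness and order. By (i), all the configurations so obtained satisfy
$$E_ix_{i-1}-M_ix_i=E_jx_{j-1}-M_jx_j\quad\text{whenever }i\sim j.$$

Suppose that $i\sim j$ but $i-1\not\sim j-1$. After exchanging $i$ and $j$ if necessary, we have $i-1\not\sim i$. Displacing only the class of $i-1$ then shows that $E_i$ is constant on an open set, contrary to (A3). Thus $\sim$ is invariant under cyclic shifts. Having $k$ classes, it is congruence modulo $k$, and $k$ divides $m$. $\square$

In the next three lemmas, the functions $\psi$, $p$ and $q$ may take the value $+\infty$.

**Lemma 2.4** *Let $U$ be an open ball of radius $\rho$, and let $\xi:U\to H$ be continuous with $\|\xi\|\le K$. Let $\eta>12K\rho$ and $\delta>0$. Suppose that a function $\psi$ on $U\times(s_0-\eta,s_0+\eta)$ satisfies $\psi(x,s)<\psi(x',s')$ whenever*
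$$0<s'-s-\langle\xi(x),x'-x\rangle\le\delta\|x'-x\|.\tag{2.2}$$
*Then $\xi=\nabla g$ for some $g\in C^1(U)$. Moreover, on $U\times(s_0-\eta/2,s_0+\eta/2)$,*
$$s-g(x)<s'-g(x')\ \Longrightarrow\ \psi(x,s)<\psi(x',s').$$

*Proof* Call the middle term of (2.2) the slack of the move. Fix a unit vector $e$. For small $\varepsilon>0$, move from $(x,s)$ to a point over $x+(\varepsilon/\delta)e$ with slack $\varepsilon/2$, and then to $(x,s+\varepsilon)$. The second slack is $\varepsilon/2+o(\varepsilon)$, independently of $s$. Both moves satisfy (2.2), so $\psi(x,\cdot)$ is strictly increasing.

Let $\gamma$ be a polygonal path in $U$ from $x$ to $x'$ with at most three sides. Let $s,s'$ lie in the smaller interval, with $s'>s+\int_\gamma\xi$. Subdivide $\gamma$ finely, and follow it from $(x,s)$ by moves (2.2) of small total slack. The heights stay in the larger interval because $6K\rho<\eta/2$, and the last height is less than $s'$. Hence $\psi(x,s)<\psi(x',s')$.

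Applying this to a triangle in both orientations shows that the integral of $\xi$ around it vanishes. Thus $\xi$ is a gradient. Applying it to a segment gives the last assertion. $\square$

**Lemma 2.5** *Let $a,b:H\to H$ be continuous, and let neither be constant on a nonempty open set. Let $\mathcal U,\mathcal V\subset H\times\mathbb R$ be open. Suppose that a function $\psi$ on $\mathcal U\times\mathcal V$ satisfies*
$$\begin{aligned}\sigma'-\sigma>\langle a(y),x'-x\rangle&\ \Longrightarrow\ \psi(x,\sigma;y,\tau)<\psi(x',\sigma';y,\tau),\\ \tau'-\tau>\langle b(x),y'-y\rangle&\ \Longrightarrow\ \psi(x,\sigma;y,\tau)<\psi(x,\sigma;y',\tau').\end{aligned}\tag{2.3}$$
*Fix $P_0=(x_0,\sigma_0;y_0,\tau_0)\in\mathcal U\times\mathcal V$. Then $a$ is affine near $y_0$ and $b$ is affine near $x_0$. Their linear parts $L_1,L_2$ satisfy $\theta L_1=(1-\theta)L_2^*$ for some $\theta\in(0,1)$. Moreover, put*
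$$Q=\theta\sigma+(1-\theta)\tau-\theta\langle a(y),x-x_0\rangle-(1-\theta)\langle b(x_0),y\rangle.$$
*Then $Q(P)<Q(P')$ implies $\psi(P)<\psi(P')$ for all $P,P'$ near $P_0$.*

*Proof* Call a move of either type in (2.3) *level* if its hypothesis holds with equality. We use the following observation.

(∗) If a finite chain of level moves in $\mathcal U\times\mathcal V$ leads from $P$ to $P'$, and $P''\in\mathcal U\times\mathcal V$ arises from $P'$ by strictly increasing both heights, then $\psi(P)<\psi(P'')$.

Indeed, $a$ and $b$ do not depend on the heights. We may therefore add a small positive amount to the height increment in each move, and finish with two vertical moves.

Four level moves around the rectangle
$$(x_0,y_0)\to(x,y_0)\to(x,y)\to(x_0,y)\to(x_0,y_0)$$
change $(\sigma,\tau)$ by
$$h(x,y)=\bigl(-\langle a(y)-a(y_0),x-x_0\rangle,\ \langle b(x)-b(x_0),y-y_0\rangle\bigr).$$
The reversed loop changes it by $-h(x,y)$. Choose $\varepsilon>0$ and balls about $x_0,y_0$ with two properties. Over these balls, all pairs of heights within $10\varepsilon$ of $(\sigma_0,\tau_0)$ belong to the domain. Along each such rectangle in these balls, in either direction, the pair of heights stays within $\varepsilon$ of its starting value.

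Suppose that two of the vectors $h(x,y)$, say $h$ and $h'$, are linearly independent. Write $w=(-3\varepsilon,-3\varepsilon)=\lambda h+\lambda'h'$. For $0\le t\le1$, the lattice point $\lfloor t\lambda\rfloor h+\lfloor t\lambda'\rfloor h'$ is within $2\varepsilon$ of $tw$. Following these lattice points gives a chain of loops that starts at $P_0$, stays in the domain, and lowers both heights. Then (∗) gives $\psi(P_0)<\psi(P_0)$, which is impossible.

Thus all the vectors $h(x,y)$ lie on one line through the origin. Neither coordinate of $h$ vanishes identically, so this line is not a coordinate axis. By (∗), it does not meet the open negative quadrant. Hence, for some $\theta\in(0,1)$,
$$\theta\langle a(y)-a(y_0),x-x_0\rangle=(1-\theta)\langle b(x)-b(x_0),y-y_0\rangle$$
on the two balls. The left side is linear in $x-x_0$ and the right side is linear in $y-y_0$. This proves the assertions about $a$ and $b$, and $L_1\neq0$.

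Near $P_0$, level moves preserve $Q$. A small rectangle with sides $u,v$ changes the heights by
$$\langle L_1v,u\rangle\Bigl(-1,\frac\theta{1-\theta}\Bigr),$$
whatever its base point. Every small vector on the line $\theta\sigma+(1-\theta)\tau=0$ arises in this way.

Let $P,P'$ be close to $P_0$ with $Q(P)<Q(P')$. Two level moves take $P$ to the positions of $P'$. One small rectangle then takes it to the point obtained from $P'$ by lowering both heights by $Q(P')-Q(P)$. Now apply (∗). $\square$

**Lemma 2.6** (cf. [9, Theorem 2.1]) *Let $p,q$ be functions on an open interval such that $\max\{p(r),q(r)\}\le\min\{p(r'),q(r')\}$ whenever $r<r'$. Then $p=q$ outside a countable set.*

*Proof* The open intervals with endpoints $p(r)$ and $q(r)$ are pairwise disjoint. $\square$

## 3 Main results

The following theorem answers the question raised in Section 1.

**Theorem 3.1** *Assume (A1)–(A3). Problem (1.1) has a variational principle if and only if the following three conditions hold.*

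- **(C1)** *For every connected component $O$ of $N$ and every $i$, we have $\xi_{i+2}=\xi_i$ on $O\times O$. In particular, $N=\emptyset$ if $m$ is odd.*
- **(C2)** *On every component $O$, the mappings $A_1,A_2$ are locally gradients, and $E_1,E_2$ are affine with linear parts $L_1,L_2$ satisfying*
$$\theta L_1=(1-\theta)L_2^*$$
*for a number $\theta=\theta_O\in(0,1)$, which is necessarily unique.*
- **(C3)** *The mapping $\bar F$, equal to $\theta_OF_1+(1-\theta_O)F_2$ on each component $O$ and to $F_1$ outside $N$, is the gradient of a function $f\in C^1(H)$.*

*When these conditions hold, put $\Sigma=\{(x,y):x=y\text{ or }[x,y]\subset N\}$. Define $J_\phi(x,x)=f(x)+\phi(x)$ and, for $[x,y]\subset O$ and $\theta=\theta_O$,*
$$\begin{aligned}J_\phi(x,y)&=\Phi(x,y)+\theta\phi(x)+(1-\theta)\phi(y),\\ \Phi(x,y)&=f(x)-(1-\theta)\int_0^1\langle\xi_2(x+\lambda(y-x),x),y-x\rangle\,d\lambda.\end{aligned}\tag{3.1}$$
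*Then $(x_1,\dots,x_m)\in\mathcal S(\phi)$ if and only if $x_{i+2}=x_i$ for all $i$ and $(x_1,x_2)$ minimizes $J_\phi$ over $\Sigma$.*

*Proof* Steps 1–4 prove necessity, and Steps 5 and 6 prove sufficiency.

Let $\Psi$ be a variational principle. Definition 1.1 gives the following rule.

(R) If two configurations $P,P'$ lie on the graph of the same $\phi\in\Gamma_0(H)$, and the points of $P$ solve (1.1) while those of $P'$ do not, then $\Psi(P)<\Psi(P')$.

If $N=\emptyset$, conditions (C1) and (C2) are vacuous. In Steps 1–3 we therefore assume $N\ne\emptyset$, so that $k\ge2$.

**Step 1.** We describe $\Psi$ near a strict configuration of order $k$.

By Lemma 2.3, such a configuration is $k$-periodic. Regard $\Psi$ as a function of the $k$ points $X_i=(x_i,s_i)$ of a $k$-periodic configuration. By strictness, there are $\delta>0$ and neighborhoods $\mathcal U_1,\dots,\mathcal U_k$ of the given points such that every configuration in $\mathcal U_1\times\dots\times\mathcal U_k$ satisfies
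$$\ell_i(w)+\delta\|w-x_i\|<t\quad\text{for }(w,t)\in\mathcal U_j,\ 1\le i,j\le k,\ i\neq j.\tag{3.2}$$
All these configurations are strict of order $k$. We take each $\mathcal U_j$ to be the product of a ball of radius $\rho$ and an interval of length $2\eta$. After shrinking $\rho$, we have $\|\xi_i[P]\|\le K$ on the product, with $12K\rho<\eta$.

Take a configuration $P$ in this product. Replace $X_i$ by a point $(x',s')\in\mathcal U_i$ with
$$x'\neq x_i,\qquad s'=\ell_i(x')+\delta'\|x'-x_i\|,\qquad 0<\delta'\le\delta,$$
and call the result $P'$. Using the affine functions of $P$, put
$$\phi=\max\{\ell_1,\dots,\ell_k,\ \ell_i+\delta'\|\cdot-x_i\|\}.$$
By (3.2), both $P$ and $P'$ lie on the graph of $\phi$. The points of $P$ solve (2.1), since $\phi\ge\ell_j$ and $\xi_{j+k}[P]=\xi_j[P]$. The points of $P'$ do not, by Lemma 2.1, because only one of $k\geq2$ points has moved. Thus $\Psi(P)<\Psi(P')$.

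Apply Lemma 2.4 with $\xi=E_ix_{i-1}-M_i(\cdot)$. It shows that $M_i=\nabla g_i$ on the $i$th ball. Put $\sigma_i=s_i+g_i(x_i)$. After halving the intervals we obtain
$$\sigma_i'-\sigma_i>\langle E_ix_{i-1},x_i'-x_i\rangle\ \Longrightarrow\ \Psi(\dots,X_i,\dots)<\Psi(\dots,X_i',\dots).\tag{3.3}$$

**Step 2.** We show that $k=2$.

Suppose $k\ge3$, and hold $X_3,\dots,X_k$ fixed. By (A3), there are $X_1,X_1'$ in the first neighborhood with
$$E_2x_1\ne E_2x_1',\qquad \sigma_1'-\sigma_1=\langle E_1x_k,x_1'-x_1\rangle.$$
Choose $X_2,X_2'$ in the second neighborhood with
$$\langle E_2x_1,x_2'-x_2\rangle<\sigma_2'-\sigma_2<\langle E_2x_1',x_2'-x_2\rangle.$$
Adding the same small number to the heights of $X_1$ and $X_1'$ preserves these relations. By (3.3) and Lemma 2.6, this number can be chosen so that $\Psi(X_1,Y)=\Psi(X_1',Y)$ for both $Y=X_2$ and $Y=X_2'$. Then (3.3) gives the contradiction
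$$\Psi(X_1,X_2)<\Psi(X_1,X_2')=\Psi(X_1',X_2')<\Psi(X_1',X_2)=\Psi(X_1,X_2).$$

**Step 3.** We prove (C1) and (C2).

By Step 2, $m$ is even. Let $w\in N$. By Lemma 2.3(i), a constant configuration over $w$ is a limit of strict configurations of order two. Lemma 2.3(ii) then gives $F_{i+2}w=F_iw$ for all $i$. In particular, $d=F_1w-F_2w\ne0$.

Put $e=\frac12(F_1w+F_2w)$. For $c\in\mathbb R$ and $r>0$, let $P_r(w,c)$ be the configuration whose odd and even entries are, respectively,
$$(x,s)=(w-rd,\ c+r\langle e,d\rangle),\qquad (y,t)=(w+rd,\ c-r\langle e,d\rangle).\tag{3.4}$$
The numbers $t-\ell_i(y)$ for odd $i$, and $s-\ell_i(x)$ for even $i$, all equal $r\|d\|^2+o(r)$. So $P_r(w,c)$ is strict for small $r$, uniformly in $c$ and in $w$ from a compact subset of $N$.

The same estimate holds if $x$ and $y$ are both translated by $rd$ or by $-rd$. Consequently $w$ is the odd point of one strict configuration of order two and the even point of another. In both cases the other point lies in the same component of $N$.

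Near each of these configurations we have $\xi_{i+2}[P]=\xi_i[P]$, and the two points vary independently. Hence $E_{i+2}-E_i$ and $M_{i+2}-M_i$ are locally constant on $N$. Their values agree, because $M_i-E_i=F_i=F_{i+2}$. This proves (C1).

Step 1 shows that $M_1,M_2$, and hence $A_1,A_2$, are gradients near $w$. By (3.3), Lemma 2.5 applies at both configurations with $a=E_1$ and $b=E_2$. So $E_1$ and $E_2$ are affine near $w$. They are therefore affine on each component, and the lemma gives the relation between $L_1$ and $L_2$. These operators are nonzero by (A3), so $\theta$ is unique. This proves (C2).

**Step 4.** We prove (C3).

The mapping $\bar F$ is continuous, since $\bar Fx\in[F_1x,F_2x]$ and $F_1=F_2$ outside $N$. Let $\psi(z,s)$ be the value of $\Psi$ at the constant configuration with entry $(z,s)$. Call $\omega\in\mathbb R$ a *bound* for the ordered pair $(z,z')$ if
$$s'>s+\omega\ \Longrightarrow\ \psi(z,s)<\psi(z',s')$$
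for all $s,s'$. Bounds add along chains of points. We claim that $-\int_{[z,z']}\bar F$ is a bound whenever $z\neq z'$.

(a) The number $\max_i\langle-F_iz,z'-z\rangle$ is a bound.

Suppose that $s'-s$ exceeds it. Let $\phi$ be affine on $[z,z']$ with values $s,s'$ at the endpoints, and $+\infty$ elsewhere. The constant tuple at $z$ solves (2.1). If the constant tuple at $z'$ did too, monotonicity would give
$$s'-s\le\langle-F_iz',z'-z\rangle\le\langle-F_iz,z'-z\rangle,$$
which is false. Hence (R) applies.

(b) The claim holds if $[z,z']$ lies in a component $O$.

Choose an open convex set $W$ with $[z,z']\subset W\subset O$. On $W$ we can write $M_i=\nabla g_i$ for $i=1,2$. Put
$$\Phi_W(x,y)=\theta g_1(x)+(1-\theta)g_2(y)-\theta\langle E_1y,x-z\rangle-(1-\theta)\langle E_2z,y\rangle.$$
By (C2),
$$\nabla_x\Phi_W=-\theta\,\xi_1(x,y),\qquad\nabla_y\Phi_W=-(1-\theta)\,\xi_2(y,x).\tag{3.5}$$
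Hence $f_W(x)=\Phi_W(x,x)$ has gradient $\bar F$.

Put $Q=\Phi_W(x,y)+\theta s+(1-\theta)t$. Near any strict configuration of order two over $W$, this function differs by a constant from the function $Q$ of Lemma 2.5. By that lemma and compactness, $\Psi$ strictly increases along every continuous path of such configurations along which $Q$ strictly increases.

Suppose $s'+f_W(z')>s+f_W(z)$. Choose $c>s$ with $s'+f_W(z')>c+f_W(z)$. For small $r$, all configurations $P_r(w,\cdot)$ with $w\in[z,z']$ are strict and lie over $W$, and $Q(P_r(z,c))<Q(P_r(z',s'))$. Adding a number to both heights adds the same number to $Q$. We can therefore let $w$ run from $z$ to $z'$ and choose the heights continuously so that $Q$ strictly increases. This gives the middle inequality in
$$\psi(z,s)<\Psi(P_r(z,c))<\Psi(P_r(z',s'))<\psi(z',s').\tag{3.6}$$

For the first inequality, let the graph of $\phi$ consist of the two segments joining $(z,s)$ to the two entries of $P_r(z,c)$, with $\phi=+\infty$ elsewhere. Since $c>s$, for small $r$ this function is convex and every $-F_iz$ belongs to $\partial\phi(z)$. So the constant tuple at $z$ is a solution. By Lemma 2.1 the alternating tuple is not, and (R) applies.

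For the last inequality, let the graph of $\phi$ be the segment joining the two entries of $P_r(z',s')$. Its midpoint is $(z',s')$. The alternating tuple is a solution by strictness, and the constant tuple is not, by Lemma 2.1. This proves (3.6) and (b).

(c) For a general segment, use $n$ pieces of equal length. Apply (b) to the pieces contained in $N$, and (a) to the others. Each piece of the second kind contains a point where all the $F_i$ agree. By uniform continuity on $[z,z']$, its bound from (a) differs from $-\int\bar F$ over that piece by $o(1/n)$, uniformly over the pieces. Adding the bounds and letting $n\to\infty$ proves the claim.

A pair $(z,z)$ cannot have a negative bound. Hence the integral of $\bar F$ around every triangle is nonpositive in both orientations, and so vanishes. This proves (C3).

**Step 5.** Assume now (C1)–(C3). Let $\mathcal S_2(\phi)$ be the set of pairs satisfying
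$$\xi_1(x,y)\in\partial\phi(x),\qquad\xi_2(y,x)\in\partial\phi(y).$$
We show that $\mathcal S_2(\phi)$ is the set of minimizers of $J_\phi$ over $\Sigma$.

Lemma 2.1 applies to this system of two inclusions. Monotonicity of $\partial\phi$ and Lemma 2.2 give $\mathcal S_2(\phi)\subset\mathcal A\subset\Sigma$.

The sets $\Sigma_O=\{(x,y):[x,y]\subset O\}$ are open and disjoint. Near a segment in $O$, write $M_2=\nabla g_2$. Then
$$\Phi(x,y)=f(x)+(1-\theta)\bigl[g_2(y)-g_2(x)-\langle E_2x,y-x\rangle\bigr].$$
It follows that $\nabla_y\Phi=-(1-\theta)\xi_2(y,x)$ and
$$\nabla_x\Phi=\bar Fx-(1-\theta)F_2x-(1-\theta)L_2^*(y-x)=\theta F_1x-\theta L_1(y-x)=-\theta\,\xi_1(x,y).$$
So $\Phi$ satisfies (3.5) on $\Sigma_O$. We now prove three facts.

*Every minimizer belongs to $\mathcal S_2(\phi)$.* For a minimizer in some $\Sigma_O$, this follows from (3.5) and the first-order optimality condition. Any other minimizer is a pair $(x,x)$ with $x\notin N$. Then $x$ minimizes $f+\phi$, so $-F_1x=-F_2x=-\nabla f(x)\in\partial\phi(x)$.

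*A minimizer exists if $\operatorname{dom}\phi$ is relatively compact.* Let $(x,y)\in\Sigma_O$ with $J_\phi(x,y)<\infty$. The function $J_\phi$ attains its minimum on the square $[x,y]^2\subset\Sigma_O$. By (3.5), it does so at a point of $\mathcal S_2(\phi+\iota_{[x,y]})\subset\mathcal A$. The diagonal also lies in $\mathcal A$. Hence there is a minimizing sequence $(x_n,y_n)$ in the closed set $\mathcal A$, and we may assume that it converges to some $(\bar x,\bar y)\in\mathcal A\subset\Sigma$.

If the limit lies in some $\Sigma_O$, the weight is eventually constant and lower semicontinuity applies. Otherwise $\bar x=\bar y$, and (3.1) gives
$$J_\phi(x_n,y_n)\ge f(x_n)+\min\{\phi(x_n),\phi(y_n)\}-o(1).$$
In both cases $(\bar x,\bar y)$ is a minimizer.

*The function $J_\phi$ is constant on $\mathcal S_2(\phi)$.* By Lemma 2.1, two solutions are joined by a segment of solutions $(x+\lambda h,y+\lambda h)$, $0\le\lambda\le1$. If $x\ne y$, this segment lies in one $\Sigma_O$. The convex functions $\lambda\mapsto\phi(x+\lambda h)$ and $\lambda\mapsto\phi(y+\lambda h)$ have the continuous subgradients $\langle\xi_1,h\rangle$ and $\langle\xi_2,h\rangle$, which are therefore their derivatives. By (3.5), $J_\phi$ has derivative zero along the segment. If $x=y$, the same argument applies to $f+\phi$, because convexity of the subdifferential gives $-\bar F(x+\lambda h)\in\partial\phi(x+\lambda h)$.

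It remains to see that every solution is a minimizer. Let $(x,y)\in\mathcal S_2(\phi)$ and $(x',y')\in\Sigma$. Let $D$ be the convex hull of the four points. Then $(x,y)\in\mathcal S_2(\phi+\iota_D)$. By the three facts, $(x,y)$ minimizes $J_{\phi+\iota_D}$. Hence $J_\phi(x,y)\le J_\phi(x',y')$.

**Step 6.** We return to $m$ inequalities.

Let $(x,y)\in\mathcal S_2(\phi)$. Either $[x,y]$ lies in a component of $N$, or $x=y\notin N$. In the first case, $m$ is even and $(x,y,\dots,x,y)$ solves (2.1) by (C1). In the second case, the constant tuple solves (2.1). So every element of $\mathcal S_2(\phi)$ extends to a solution with $x_{i+2}=x_i$.

Conversely, let $(x_i)\in\mathcal S(\phi)$, and let $D$ be the convex hull of its points. Then $(x_i)\in\mathcal S(\phi+\iota_D)$. This set also contains the extension of an element of the nonempty set $\mathcal S_2(\phi+\iota_D)$. By Lemma 2.1, $x_{i+2}=x_i$ for all $i$, and hence $(x_1,x_2)\in\mathcal S_2(\phi)$.

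This proves the last assertion of the theorem. To obtain $\Psi$, replace $\phi(x_1),\phi(x_2)$ by $s_1,s_2$ in $J_\phi(x_1,x_2)$ when $x_{i+2}=x_i$ for all $i$ and $(x_1,x_2)\in\Sigma$. Put $\Psi=+\infty$ otherwise. $\square$

**Remark 3.1** The weight can really depend on the component. Let $H=\mathbb R$, $m=2$, $G_i=0$, $\mu_i=\frac12$, and
$$B_1x=\min\{x,0\},\qquad B_2x=\max\{x,0\}.$$
Then $\theta=\frac23$ on $(-\infty,0)$, $\theta=\frac13$ on $(0,\infty)$, and $f(x)=x^2/3$. The solutions are the minimizers of
$$3J_\phi(x,y)=\begin{cases}x^2+(x-y)^2+2\phi(x)+\phi(y),&x,y<0,\\ y^2+(x-y)^2+\phi(x)+2\phi(y),&x,y>0,\\ 3\phi(0),&x=y=0.\end{cases}$$
By the last assertion of Lemma 2.5, this system has no principle in which $\phi(x)$ and $\phi(y)$ enter additively with constant weights, as they do in (1.3).

**Remark 3.2** Assumption (A3) cannot be omitted. If $G_i=0$, $\mu_i=1$ and $B_ix=x-c_i$, the inequalities decouple. Then $\sum_i(s_i+\frac12\|x_i-c_i\|^2)$ is a variational principle for every $m$ and all $c_i$.

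Without bifunctions, the disagreement set can be described explicitly.

**Corollary 3.1** *Let $G_i=0$ for all $i$, and assume (A2) and (A3). A variational principle exists exactly in the following cases.*

(i) *The mappings $B_i$ are all equal to the same gradient.*

(ii) *The number $m$ is even and $(\mu_{i+2},B_{i+2})=(\mu_i,B_i)$ for all $i$. The mappings $I-\mu_1B_1$ and $I-\mu_2B_2$ are affine on $H$, with linear parts $L$ and $cL^*$ for some $c>0$.*

(iii) *The data have the periodicity in (ii), and $N$ is an open half-space or the union of two disjoint open half-spaces. The affine relation in (ii) holds on each half-space, with its own $L$ and $c$, and $\bar F$ is a gradient.*

*Proof* If $N=\emptyset$, Theorem 3.1 gives (i). Otherwise, since $M_i=\mu_i^{-1}I$, condition (C1) is equivalent to the stated periodicity. Condition (C2) is then the affine relation on each component.

On a component $O$, the difference $B_1-B_2$ agrees with a continuous affine mapping $T$. This mapping has no zero in $O$ and vanishes on $\partial O$. Hence $O$ is a component of $H\setminus T^{-1}(0)$. The set $T^{-1}(0)$ is empty or a proper closed affine subspace, so $O$ is dense or is an open half-space. This gives (ii) or (iii).

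Conversely, (C3) is automatic in case (ii). Indeed, the linear part of $\bar F$ is a multiple of $I$ minus $\theta(L_1+L_1^*)$, which is self-adjoint. $\square$

**Corollary 3.2** *Let $\dim H\ge2$. Let $f_1,\dots,f_m$ be convex with $1/\beta$-Lipschitz gradients, and let $\mu_i=\mu\in(0,\beta)$. The cycles (1.2) have a variational principle if and only if, up to additive constants, one of the following holds.*

(i) *$f_1=\dots=f_m$.*

(ii) *The number $m$ is even, $f_{i+2}=f_i$ for all $i$, the functions $f_1,f_2$ are polynomials of degree at most two, and*
$$I-\mu\nabla^2f_2=c\,(I-\mu\nabla^2f_1)\quad\text{for some }c>0.$$

*Proof* In Corollary 3.1 the operator $L$ is now self-adjoint and invertible. The mapping $\mu T$ has linear part $(c-1)L$, so its zero set is not a hyperplane. This excludes case (iii). $\square$

In [1], the set of first components of solutions of the system is intersected with the solution set of a single generalized mixed equilibrium problem. Lemma 2.3 also shows when the former problem can be replaced by one of the latter kind.

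**Corollary 3.3** *Assume (A1)–(A3). The following are equivalent.*

(i) *There is a mapping $F:H\to H$ such that, for every $\phi\in\Gamma_0(H)$, the first components of the elements of $\mathcal S(\phi)$ are exactly the zeros of $F+\partial\phi$.*

(ii) *$N=\emptyset$.*

*Proof* Suppose that (i) holds and $N\ne\emptyset$. Take a strict configuration of order $k\ge2$, and put $\phi=\max_j\ell_j$. Its points solve (2.1), and $\partial\phi(x_1)=\{E_1x_k-M_1x_1\}$. Thus $-Fx_1=E_1x_k-M_1x_1$. Varying $x_k$ with $x_1$ fixed contradicts (A3).

If $N=\emptyset$, take $F=F_1$. The constant solutions correspond to the zeros of $F+\partial\phi$. Such a zero exists when $\operatorname{dom}\phi$ is bounded, by maximal monotonicity. Restricting $\phi$ to the convex hull of a given solution and applying Lemma 2.1 shows that every solution is constant. $\square$

Our last result shows that an obstruction to periods greater than two is already present for indicator functions.

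**Theorem 3.2** *Let $\dim H\ge2$ and $G_i=0$, and assume (A2) and (A3). Let $N_0$ be the set of points $x$ at which the vectors $B_ix$ are all nonzero and do not all have the same direction. Consider the following property.*

(P) *There is $\Phi:H^m\to(-\infty,+\infty]$ whose set of minimizers on $C^m$ is $\mathcal S(\iota_C)$, for every nonempty compact convex set $C$.*

*If (P) holds, then $\mu_{i+2}B_{i+2}=\mu_iB_i$ on $N_0$ for all $i$.*

*Suppose in addition that $m$ is odd, that $B_1$ is a gradient, and that every set $B_i^{-1}(0)$ has empty interior. Then (P) holds if and only if $N_0=\emptyset$.*

*Proof* Put $a_i=I-\mu_iB_i$. For a tuple $(x_i)$ with $a_ix_{i-1}\ne x_i$ for all $i$, let $n_i$ be the unit vector in the direction of $a_ix_{i-1}-x_i$. Call such a tuple *exposed* if $\langle n_i,x_j-x_i\rangle<0$ whenever $x_j\neq x_i$. In this proof, $k$ denotes the largest number of distinct points of an exposed tuple. Assume (P) and $N_0\ne\emptyset$.

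**Step 1.** We separate coinciding points.

Let $(x_i)$ be exposed. The $n_i$ are locally Lipschitz, so for small $r>0$ the equations $x_i^r=x_i+rn_i(x^r)$ have a solution near $(x_i)$. Write $n_i^r=n_i(x^r)$. If $x_i=x_j$, then
$$\langle n_i^r,x_j^r-x_i^r\rangle=-\tfrac r2\|n_j^r-n_i^r\|^2.$$
So the new tuple is exposed, and it separates any coinciding points with different $n_i$. Constant tuples over $N_0$ are exposed, so $k\ge2$.

In an exposed tuple with $k$ distinct points, $x_i=x_j$ must imply $n_i=n_j$. This remains true under small independent displacements of the $k$ points. Suppose $x_i=x_j$ but $x_{i-1}\ne x_{j-1}$, and assume without loss of generality that $x_{i-1}\ne x_i$. Then all values of $a_i$ near $x_{i-1}$ lie on one line through $x_i$. By (A3) there are two distinct such values, and they cannot be collinear with every $x_i$ in an open set. As in Lemma 2.3, the tuple is therefore $k$-periodic.

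**Step 2.** We show that $k=2$.

Regard $\Phi$ as a function of the $k$ points near such a tuple. Replace $x_i$ by a nearby point $x'\ne x_i$ with $\langle n_i,x'-x_i\rangle\le0$. For $C=\operatorname{conv}\{x_1,\dots,x_k,x'\}$ the original tuple is a solution, and by Lemma 2.1 the new one is not. So $\Phi$ strictly increases.

If $x'$ is close to $x_i$ and farther than $x_i$ from $a_ix_{i-1}$, join the two points by a short planar arc that is linear in polar coordinates about $a_ix_{i-1}$. A fine inscribed polygon consists of moves of the preceding kind. This is a local form of the spiral argument in [9]. Thus, on a product of small balls $U_1\times\dots\times U_k$, moving $x_i$ farther from $a_ix_{i-1}$ strictly increases $\Phi$.

Suppose $k\ge3$. Fix $x_3,\dots,x_k$ and put $c=a_1x_k$. Suppose that $x_1,x_1'\in U_1$ are equidistant from $c$ and $a_2x_1\ne a_2x_1'$. Take $x_2\in U_2$ off the line through these two values. There is $x_2'\in U_2$ that is farther than $x_2$ from $a_2x_1$ and nearer than $x_2$ to $a_2x_1'$.

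These inequalities survive a dilation of $x_1,x_1'$ about $c$ with ratio close to one. By Lemma 2.6, the ratio can be chosen so that $\Phi(x_1,y)=\Phi(x_1',y)$ for $y=x_2$ and $y=x_2'$. This gives the same contradiction as in Step 2 of Theorem 3.1.

Hence $a_2$ is a function of $\|\cdot-c\|$ on $U_1$. By (A3), another choice of $x_k$ gives a second center $c'\neq c$. Off the line through $c$ and $c'$, the mapping $x\mapsto(\|x-c\|,\|x-c'\|)$ is open. So $a_2$ is constant on an open set, contrary to (A3).

**Step 3.** We conclude.

Let $z\in N_0$. By Steps 1 and 2, the constant tuple at $z$ is a limit of alternating exposed tuples with $n_{i+2}=n_i$. In each of them, $a_ix_{i-1}$ and $a_{i+2}x_{i-1}$ are collinear with every point near $x_i$, so they coincide. In the limit, $\mu_iB_iz=\mu_{i+2}B_{i+2}z$. For odd $m$ this makes all the vectors $\mu_iB_iz$ equal, contrary to $z\in N_0$. So for odd $m$, (P) forces $N_0=\emptyset$.

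Conversely, assume $N_0=\emptyset$ and the additional hypotheses. On a dense open set the $B_i$ are nonzero and have the same direction. If $B_iz=0\ne B_jz$, this set meets the nonempty open set $\{x:\langle B_jx,x-z\rangle<0\}$, which contradicts the monotonicity of $B_i$. Thus the $B_i$ have the same zeros, and by continuity the same direction elsewhere.

Write $B_1=\nabla f$, where $f$ is convex. The constant solutions for $\iota_C$ are then given by the minimizers of $f$ on $C$. These exist, so by Lemma 2.1 there are no other solutions. Take $\Phi=f(x_1)$ on constant tuples and $\Phi=+\infty$ elsewhere. $\square$

**Remark 3.3** These results compare with earlier work as follows.

1. Formula (1.3) and the results of [6–8] provide variational principles for particular couplings. Under (A1)–(A3), Theorem 3.1 gives all data for which a principle exists, including data for which no principle with constant weights is possible.
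2. Theorem 1.1 concerns one functional for $m\ge3$ independently varying sets. Here the functional may be adapted to the data, and only one function or one set varies. Theorem 3.1 covers $m=2$ and $\dim H=1$ as well.
3. For even $m$, Theorem 3.2 gives only a necessary condition, which is vacuous when $m=2$. We do not classify the two-periodic data that have a principle for indicator functions alone.
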